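# An Active Set Sketching Method and the Complexity of Bound Constrained Optimization in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Codes for bound constrained minimization commonly stop when the maximum norm of the projected gradient step is at most $\epsilon$. We study the number of exact gradient evaluations needed to pass this test at a point whose objective value does not exceed the initial one. For objectives that are bounded below and have Lipschitz gradient and Hessian, with known constants, we propose a randomized active set method that succeeds with high probability after $O(\epsilon^{-5/3}\log^{1/3}(n/\epsilon))$ evaluations in dimension $n$. For quadratic objectives, $5/3$ improves to $4/3$. We prove two lower bounds for the same task, both in dimension polynomial in $1/\epsilon$. No randomized method attains an exponent below $5/3$ on the general class, and every deterministic method needs order $\epsilon^{-2}$ evaluations, even on quadratics.

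**Keywords** Bound constrained optimization · Active set method · Evaluation complexity · Randomized algorithm · Lower bound

## 1 Introduction

Many large bound constrained problems are solved with gradients alone. Good methods for them try to do two things together: extract curvature information from the gradients, and let many bounds enter or leave the active set between evaluations. It is natural to ask how much these devices can gain over gradient projection, which needs $O(\epsilon^{-2})$ evaluations to reach tolerance $\epsilon$.

Cheng and Li [1] combined the active set estimate of Facchinei, Júdice, and Soares [2] with the conjugate gradient direction of Zhang, Zhou, and Li [3]. They gave a global convergence analysis, without a rate. Their algorithm is stated with a Euclidean stopping test, but their comparison with the SPG2 method [4] and the ASA method [5] uses
$$\|P_\Omega(x-g(x))-x\|_\infty\le\epsilon, \tag{1}$$
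where $g$ is the gradient and $P_\Omega$ is the projection onto the box $\Omega$. The choice of norm turns out to matter.

Complexity theory has concentrated on the Euclidean norm. For unconstrained problems with Lipschitz gradient and Hessian, accelerated methods need $O(\epsilon^{-7/4})$ gradients [6, 7], with a logarithmic factor in [6]. This exponent is optimal for deterministic methods [8] and for randomized ones [9]. Smaller exponents are possible at the price of a power of the dimension [10].

With constraints, $O(\epsilon^{-3/2})$ evaluations suffice when full Hessians are available [11], whereas [12] gives a lower bound of order $\epsilon^{-2}$ for first-order methods despite higher-order smoothness. For bounds, O'Neill and Wright [13] reach scaled maximum norm conditions with $\tilde O(n\epsilon^{-3/4}+\epsilon^{-7/4})$ gradients and Hessian–vector products when $n$ is large. Xie and Wright [14] obtain $\tilde O(\epsilon^{-7/4})$, but require only $g_i\ge-\epsilon^{3/4}$ near a lower bound. These two papers also treat second-order conditions, which we do not.

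In this paper, we determine the optimal exponent for finding a feasible point that satisfies (1) and is no worse than the starting point. Fix the Lipschitz constants of the gradient and Hessian and a bound on the initial objective gap.

- A randomized method that knows these constants needs $O(\epsilon^{-5/3}\log^{1/3}(n/\epsilon))$ gradients, all at feasible points. For quadratics it needs $O(\epsilon^{-4/3}\log^{1/3}(n/\epsilon))$ (Theorem 3.1). Neither convexity nor strict complementarity is assumed.
- Every deterministic method needs order $\epsilon^{-2}$ evaluations, even on quadratics of dimension polynomial in $1/\epsilon$ (Theorem 4.1).
- If the Lipschitz constant of the Hessian is positive, no randomized method has an exponent below $5/3$, again in polynomial dimension (Theorem 4.2).

Thus curvature information does improve on gradient projection, but in high dimension this requires randomization. The resulting exponent is smaller even than the optimal Euclidean exponent without constraints.

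Several ingredients come from earlier work. Hessian entries are estimated from gradient differences in [15], and random sign projections are analyzed in [16]. We reuse Hessians, as in [10, 17], and correct the estimates on nested time scales, as in [18]. The lower bounds use resisting oracles [19], hidden chains [20], and Gaussian masking of matrix–vector products [21]. Their main additional ingredient is a graph of large girth planted in a random graph, which prevents a method from entering the chain in the middle.

Section 2 develops the method and Sect. 3 bounds its cost. Section 4 contains the lower bounds, and Sect. 5 concludes.

## 2 Motivation and Properties

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|B|_{\max}$ for the largest absolute entry of a matrix $B$, $e_i$ for a coordinate vector, and $\mathbf 1$ for the vector of ones. Consider the problem
$$\min f(x),\qquad x\in\Omega:=\{x\in\mathbb R^n: l\le x\le u\},$$
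where $-\infty\le l_i<u_i\le\infty$. A starting point $x^0\in\Omega$ is given.

**Assumption 2.1** The function $f$ is twice continuously differentiable on an open set containing $\Omega$, with gradient $g$ and Hessian $H$. For known constants $L,\Delta>0$ and $\rho\ge0$, and all $x,y\in\Omega$,
$$\|H(x)\|\le L,\qquad \|H(x)-H(y)\|\le\rho\|x-y\|,\qquad f(x^0)-f(x)\le\Delta .$$

We call $x\in\Omega$ an *$\epsilon$-solution* if it satisfies (1) and $f(x)\le f(x^0)$. Our method will reach the condition
$$x_i>l_i\Rightarrow g_i(x)\le\epsilon,\qquad x_i<u_i\Rightarrow g_i(x)\ge-\epsilon\qquad(i=1,\dots,n), \tag{2}$$
which implies (1).

The motivation is as follows. While (2) fails, a single coordinate offers descent at rate $\epsilon$, so progress can be measured by $\ell_1$ path length. Along a path of $\ell_1$ length $r$, predicting the gradient in the maximum norm requires only an entrywise Hessian estimate, with error of order $\epsilon/r$. The cost of such an estimate depends only logarithmically on $n$.

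We first define the search. Given $x\in\Omega$, its gradient, a matrix $B$ and a length $r>0$, set $y:=x$ and $b:=r$, and repeat the following steps while $b>0$.

- Put $\tilde g:=g(x)+B(y-x)$. Find $i$ such that either $\tilde g_i>3\epsilon/4$ and $y_i>l_i$, or $\tilde g_i<-3\epsilon/4$ and $y_i<u_i$. If there is none, the search *stops early*.
- Move $y_i$ in the direction $-\operatorname{sign}\tilde g_i$. The length $t$ of the move is the smallest of $\epsilon/(2L)$, $b$, and the distance to the bound in that direction. Set $b:=b-t$.

The search evaluates no further gradients, however many bounds it activates or releases.

The search is also finite. Call a move full if $t=\epsilon/(2L)$. A move that is neither full nor last ends at a bound. Such a move is the first move of its coordinate, or follows a full move of that coordinate, or has length $u_i-l_i$. Since the total length is at most $r$, each kind of move occurs finitely often.

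**Theorem 2.1** *Let Assumption 2.1 hold, and suppose that $\rho r^2\le\epsilon/4$ and $|B-H(x)|_{\max}\le\epsilon/(8r)$. If the search stops early, its final point $y$ satisfies (2) and $f(y)\le f(x)$. Otherwise, $f(y)\le f(x)-\epsilon r/4$.*

*Proof* Every point $y$ visited lies in $\Omega$ and has $\|y-x\|\le\|y-x\|_1\le r$. Hence
$$\|g(y)-\tilde g\|_\infty\le\tfrac12\rho r^2+|B-H(x)|_{\max}\,r\le\epsilon/4 .$$
This gives (2) at an early stop. It also shows that each move starts with directional derivative at most $-\epsilon/2$. A move of length $t$ therefore lowers $f$ by at least $\epsilon t/2-Lt^2/2\ge\epsilon t/4$. Summing over the moves completes the proof. □

We next approximate Hessian–vector products using feasible points. Let $x\in\Omega$ and $z\in\{-1,1\}^n$. Put $\sigma_i:=1$ if $x_i<u_i$, and $\sigma_i:=-1$ otherwise. With $z^\pm:=(\sigma\pm z)/2$, both points $x+hz^\pm$ are feasible for small $h>0$. Define
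$$w(x,z):=\frac{g(x+hz^+)-g(x+hz^-)}{h}.$$
Since $z^+-z^-=z$ and $\|z^+\|^2+\|z^-\|^2=n$, we have
$$\|w(x,z)-H(x)z\|\le\rho hn/2. \tag{3}$$

Suppose that $\epsilon^2\le L\Delta$ and $\rho\epsilon\le L^2$, and fix a failure probability $\delta\in(0,1)$. Set
$$K:=\frac{L\Delta}{\epsilon^2},\qquad \Lambda:=8+3\ln\frac{nK}{\delta},\qquad \bar\rho:=\max\Big\{\rho,\frac{L\epsilon}{\Delta}\Big\},$$
$$r:=\Big(\frac{\epsilon^2}{\Lambda L\bar\rho}\Big)^{1/3},\qquad \bar k:=\frac{4\Delta}{\epsilon r}.$$
From $\bar\rho\epsilon\le L^2$ and $\Lambda\ge8$, we obtain
$$\bar\rho r^2\le\epsilon/4,\qquad \bar\rho r\le L/2,\qquad 8\le\bar k\le4\Lambda^{1/3}K. \tag{4}$$
Let $S$ be the integer with $L\le2^S\bar\rho r<2L$. For $0\le s\le S$, put
$$\beta_s:=2^s\bar\rho r,\qquad \theta_s:=\frac{\epsilon\,2^{(s-S)/4}}{56r},\qquad m_s:=\Big\lceil\frac{8\Lambda\beta_s^2}{\theta_s^2}\Big\rceil .$$
The *level* of an integer $k\ge0$ is the largest $s\le S$ such that $2^s$ divides $k$.

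**Algorithm 2.1** (Active set sketching)

- **Step 0.** Given $x^0\in\Omega$, set $k:=0$.
- **Step 1.** Let $s$ be the level of $k$. Draw independent uniform vectors $z^1,\dots,z^{m_s}\in\{-1,1\}^n$. Using feasible difference steps $h\le\theta_s/(2\bar\rho n)$, set
$$B^k:=\frac1{m_s}\sum_j w(x^k,z^j)(z^j)^T\qquad\text{if } s=S,$$
$$B^k:=B^{k-2^s}+\frac1{m_s}\sum_j\big[w(x^k,z^j)-w(x^{k-2^s},z^j)\big](z^j)^T\qquad\text{if } s<S.$$
- **Step 2.** Evaluate $g(x^k)$ and run the search from $x^k$ with $B^k$ and $r$. Let $x^{k+1}$ be its final point.
- **Step 3.** If the search stopped early or $k+1>\bar k$, return $x^{k+1}$. Otherwise, increase $k$ by one and go to Step 1.

**Remark 2.1** The matrix $B^k$ need not be symmetric or formed explicitly. It is a sum of $O(\Lambda^{1/3}(L^2/(\bar\rho\epsilon))^{2/3})$ rank one terms, and each move reads one of its columns. This is more storage than a conjugate gradient method uses. Our results concern evaluation counts in exact arithmetic.

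## 3 Convergence Analysis

Throughout this section, Assumption 2.1 holds, $\epsilon^2\le L\Delta$, and $\rho\epsilon\le L^2$. We first show that the estimates are accurate.

**Lemma 3.1** *With probability at least $1-\delta$, every matrix computed by Algorithm 2.1 satisfies $|B^k-H(x^k)|_{\max}\le\epsilon/(8r)$.*

*Proof* Let $k$ have level $s$. Put $X:=H(x^k)$ if $s=S$, and $X:=H(x^k)-H(x^{k-2^s})$ otherwise. Consecutive iterates are at distance at most $r$, so $\|X\|\le\beta_s$ in both cases. Moreover, $X$ is fixed before the vectors $z^j$ are drawn.

The $(a,b)$ entry of $m_s^{-1}\sum_jXz^j(z^j)^T-X$ is
$$\frac1{m_s}\sum_j\sum_{c\ne b}X_{ac}\,z^j_cz^j_b .$$
The products $z_c^jz_b^j$ are independent uniform signs, and the squares of their coefficients sum to at most $\beta_s^2/m_s$. By Hoeffding's inequality, the entry exceeds $\theta_s/2$ in absolute value with probability at most $2e^{-\Lambda}$. By (3), finite differences add at most $\theta_s/2$.

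By (4) and $\Lambda^{1/3}\le e^{\Lambda/3}$, the probability of a failure in any entry at any iteration is at most
$$2n^2(\bar k+1)e^{-\Lambda}\le10n^2Ke^{-2\Lambda/3}\le\delta .$$

Suppose that no failure occurs. If $s<S$, then $k-2^s$ has a higher level than $k$. Unrolling the recursion for $B^k$ thus meets each level at most once, and the total error is at most
$$\sum_{s=0}^S\theta_s\le\frac{\epsilon}{56r(1-2^{-1/4})}\le\frac{\epsilon}{8r}.\qquad\square$$

**Theorem 3.1** *Let Assumption 2.1 hold, $\epsilon^2\le L\Delta$, and $\rho\epsilon\le L^2$. With probability at least $1-\delta$, Algorithm 2.1 returns an $\epsilon$-solution satisfying (2). In every run it evaluates at most*
$$C\Lambda^{1/3}\Big(\frac{\Delta(L\rho)^{1/3}}{\epsilon^{5/3}}+\frac{(L\Delta)^{2/3}}{\epsilon^{4/3}}\Big) \tag{5}$$
*gradients, all at feasible points. Here $C$ is an absolute constant.*

*Proof* On the event of Lemma 3.1, Theorem 2.1 applies at every iteration by (4). Each search that does not stop early lowers $f$ by at least $\epsilon r/4=\Delta/\bar k$. Hence one of the iterations $0,\dots,\lfloor\bar k\rfloor$ stops early, which proves the first assertion.

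From $\Lambda\bar\rho r^3/\epsilon^2=1/L$ and $\bar\rho r/L<2^{1-S}$, we get
$$m_s\le1+16\cdot56^2\cdot2^s\,2^{(s-S)/2}.$$
An iteration of level $s$ uses at most $4m_s+1$ gradients, and at most $\bar k2^{-s}$ iterations with $k\ge1$ have that level. Together these iterations cost
$$O\Big(\bar k\sum_{s=0}^S\big(2^{-s}+2^{(s-S)/2}\big)\Big)=O(\bar k).$$
Iteration $0$ costs $O(2^S)$, and $2^S<2L/(\bar\rho r)\le\bar k/2$. Finally, $\bar k=4\Delta(\Lambda L\bar\rho)^{1/3}\epsilon^{-5/3}$, which gives (5). □

For a quadratic we may take $\rho=0$, and only the second term of (5) remains.

## 4 Lower Bounds

In this section an algorithm knows $\Omega,x^0,L,\rho,\Delta$ and $\epsilon$. It may query $f$ and $g$ at adaptively chosen points of $\mathbb R^n$, feasible or not, and its other computations are unrestricted. Our examples satisfy the derivative bounds of Assumption 2.1 on all of $\mathbb R^n$.

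We work in scaled variables, with $l=x^0=0$ and $f(0)=0$. Call $x\in\Omega$ *acceptable* if $f(x)\le0$ and, for every $i$,
$$\partial_if(x)>1\Rightarrow x_i\le1,\qquad \partial_if(x)<-1\Rightarrow x_i\ge u_i-1. \tag{6}$$
For $\alpha\ge1$, define
$$F(y):=\alpha\epsilon^2f\big(y/(\alpha\epsilon)\big),\qquad\text{with feasible box }\alpha\epsilon\,\Omega. \tag{7}$$
Since $\nabla F(\alpha\epsilon x)=\epsilon\nabla f(x)$, the point $x$ is acceptable whenever $\alpha\epsilon x$ is an $\epsilon$-solution for $F$. The scaling multiplies the Hessian bound by $1/\alpha$, its Lipschitz constant by $1/(\alpha^2\epsilon)$, and the gap by $\alpha\epsilon^2$.

### 4.1 Deterministic Methods

**Theorem 4.1** *Let $\alpha:=\max\{1,9/L\}$ and suppose that $Q:=\lfloor\Delta/(24\alpha\epsilon^2)\rfloor\ge1$. There is a compact box of dimension $O(Q^4)$ on which every deterministic algorithm making fewer than $Q$ queries fails to return an $\epsilon$-solution for some quadratic satisfying Assumption 2.1.*

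*Proof* Count the output as query number $Q$. Let $n:=Q+224^2Q^4$, $\Omega:=[0,2]^n$ and $\omega:=1/(224Q^{3/2})$. Let $\Pi_k$ project onto the orthogonal complement of the first $k$ queries, with $\Pi_0=I$.

Set $i_0:=1$. After seeing query $k$, choose an unused index $i_k$ with $\|(I-\Pi_k)e_{i_k}\|\le\omega$. This is possible because the squares of these norms sum to at most $Q$ over all indices. Define
$$f(x):=(2\cdot\mathbf 1-4e_{i_0})^Tx+\tfrac12x^THx,\qquad H:=-4\sum_{k=1}^Q\Pi_{k-1}\big(e_{i_{k-1}}e_{i_k}^T+e_{i_k}e_{i_{k-1}}^T\big)\Pi_{k-1}.$$
Terms with index above $k$ annihilate query $k$. Each query can therefore be answered consistently before the later indices are chosen.

Let $H_0$ be the same sum without the projections. Then $\|H_0\|\le8$ and
$$\|H-H_0\|\le16Q\omega=\frac1{14\sqrt Q},$$
so $\|H\|\le9$. On $\Omega$ we have $\|x\|^2\le2\|x\|_1$, and consequently $f(x)\ge\|x\|_1-24Q$. Thus (7) satisfies Assumption 2.1.

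Suppose that the output $x$ is acceptable. Then $\|x\|\le7\sqrt Q$, so $\|(H-H_0)x\|\le1/2$. Hence $\partial_{i_0}f(x)\le-3/2$, and $\partial_{i_k}f(x)\le-3/2$ whenever $x_{i_{k-1}}\ge1$. By (6) and induction, $x_{i_Q}\ge1$. But $\Pi_Qx=0$ gives $x_{i_Q}\le\omega\|x\|<1$, a contradiction. □

### 4.2 Randomized Methods

We construct a sequence of independent blocks. Each block contains a hidden coordinate that takes many queries to find, and the next block has no observable effect until that coordinate is found.

Fix $\eta\in(0,1/8]$ and put $\nu:=\lceil20/\eta\rceil$. Below, $R$ is sufficiently large and implied constants depend only on $\eta$. Set
$$T:=\lfloor R^{2/3}\rfloor,\qquad N:=\lceil R^{20}\rceil,\qquad D:=R^{1/4},$$
$$p:=R^{-\eta},\qquad Q:=\lfloor R^{2/3-2\eta}\rfloor,\qquad J:=\lfloor R^{1-\eta}\rfloor .$$
For $0\le t\le T$, let $a_t:=\max\{R^{1/3},2^{t-T}R\}$. Then $a_{t-1}\le a_t\le2a_{t-1}$, $a_T=R$ and $\sum_ta_t\le4R$.

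**The pattern.** Regular graphs of any fixed degree at least three and arbitrarily large girth exist [22]. Fix a $52$-regular graph of girth at least $4\nu$, and let $\kappa$ be its number of vertices. By Petersen's 2-factor theorem, its edges split into two $26$-regular spanning subgraphs, numbered $0$ and $1$.

Take copies of the vertex set as layers $0,\dots,T$. Join $(v,t-1)$ to $(v',t)$ when $vv'$ belongs to subgraph $t\bmod2$, and call the result $\Gamma$. Each vertex in layer $t\ge1$ has $26$ neighbors in layer $t-1$. A cycle of $\Gamma$ projects to a closed walk without backtracking, so $\Gamma$ has girth at least $4\nu$.

**One block.** Take disjoint layers $V_0,\dots,V_T$ of $N$ vertices each, and draw the following independently:

- a graph $G$ containing each edge between consecutive layers independently with probability $D/N$;
- a uniform layer-preserving injection $\phi$ of the vertices of $\Gamma$ into these layers;
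- $N\times N$ matrices $W_1,\dots,W_T$ with independent $\mathcal N(0,1/N)$ entries.

Vertices and edges in the image of $\phi$ are called *planted*. Let $G_t$ and $A_t$ be the $0$–$1$ matrices of $G$ and $G\cup\phi(\Gamma)$, respectively, with rows $V_t$ and columns $V_{t-1}$. Put
$$M_t:=A_t/a_{t-1}+W_t .$$
Let $x_0$ be $a_0$ times the indicator vector of the planted vertices in $V_0$. The block has variables $x=(x_1,\dots,x_T)$, with $x_t\in[0,a_t]^{V_t}$, and the function
$$q(x):=\sum_{t=1}^Tx_t^TM_tx_{t-1}.$$
Its *key* is $b:=\phi(v^*)$, where $v^*$ is a fixed vertex in the last layer of $\Gamma$.

Call the block *typical* if the following hold for all $t$.

- **(a)** Every row and column of $G_t$ has at most $2D$ ones, and $\|G_t-(D/N)\mathbf 1\mathbf 1^T\|\le D\sqrt p$.
- **(b)** Every set $I$ of at most $R^3$ vertices spans at most $2|I|$ edges of $G$.
- **(c)** $\|W_t\|\le3$ and $|W_t|_{\max}\le R^{-9}$.

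For each $t$, Chernoff's bound and the matrix Bernstein inequality [23] bound the two failure probabilities in (a) by $2Ne^{-D/3}$ and $2Ne^{-3Dp/8}$. Standard Gaussian tail estimates bound those in (c) by $e^{-N/2}$ and $2N^2e^{-R^2/2}$. All four decay faster than any power of $R$. Property (b) fails with probability at most
$$\sum_{1\le s\le R^3}((T+1)N)^s\,(s^2D/N)^{2s}=O(R^{-6}).$$
So a block is typical with probability $1-O(R^{-6})$. In that case $\|M_t\|\le3+(2D+26)R^{-1/3}\le4$.

The next lemma shows that the key is hard to find.

**Lemma 4.1** *Suppose that an algorithm is given $x_0$. In each of $Q$ rounds it chooses any $x\in\mathbb R^{TN}$ and receives $M_tx_{t-1}$ and $M_t^Tx_t$ for all $t$. It then lists at most $R^2$ vertices. The probability that the list contains the key is at most $R^{-2}$.*

*Proof* We may assume that the algorithm is deterministic. Let $E_t^k$ be the span of the layer $t$ components of its first $k$ queries, where $x_0$ is the layer $0$ component of every query. Call $i\in V_t$ *heavy at time $k$* if the projection of $e_i$ onto $E_t^k$ has squared norm greater than $Q/(pN)$. Each layer has at most $pN$ heavy vertices, and they are determined by $x_0$ and the first $k-1$ answers.

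An edge of $\Gamma$ is *exposed* if $\phi$ maps at least one of its ends to a heavy vertex. Let $\mathcal G_k$ be the event that no path of $\nu$ edges, all exposed at time $k$, lies in the layers $t>k\nu$. The event $\mathcal G_0$ always holds.

Consider a time $k$, a path $P$ of $\Gamma$ and an event $\mathcal A$ of one of two kinds:

1. $1\le k\le Q$, the path $P$ has $\nu$ edges and lies in the layers $t>k\nu$, and $\mathcal A$ says that all its edges are exposed at time $k$.
2. $k=Q+1$, the path $P$ is the single vertex $v^*$, and $\mathcal A$ says that the key is listed. Note that $T>(Q+1)\nu$.

We shall prove that, in both cases,
$$\Pr(\mathcal G_{k-1}\cap\mathcal A)=O(R^{-5}). \tag{8}$$
There are $O(TQ)$ choices of the first kind. Considering the first $k$ at which $\mathcal G_k$ fails, we then see that the key is listed with probability $O(TQR^{-5})\le R^{-2}$.

*Isolating a tree.* On $\mathcal G_{k-1}$, let $U$ consist of the vertices of $P$ and all vertices reachable from $P$ along edges exposed at time $k-1$. Every such exposed path has fewer than $\nu$ edges, since otherwise its first $\nu$ edges would contradict $\mathcal G_{k-1}$. Hence $U$ avoids layer $0$, and the induced graph $\Gamma[U]$ has radius at most $2\nu-1$. By the girth bound, $\Gamma[U]$ is a tree. No edge leaving $U$ is exposed at time $k-1$.

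There are $O(1)$ possibilities for $U$, each of size $O(1)$. Fix one, and let $Z$ be the set of edges of $\Gamma$ leaving it. Let $\mathcal B$ be the event that $\mathcal A$ holds and no edge of $Z$ is exposed at time $k-1$. It suffices to prove that $\Pr(\mathcal B)=O(R^{-5})$.

*Removing the boundary edges.* Let $\Pr'$ denote the model in which the edges of $Z$ are not planted. Condition on $G$ and $\phi$. In both models, $(M_t)_t$ is Gaussian with covariance $I/N$. The difference $X$ of the two means has at most $|Z|$ nonzero entries, each of size at most $R^{-1/3}$.

Halt the run after $k-1$ answers, or just before answering a query that exposes an edge of $Z$, whichever comes first. The halted run determines $\mathcal B$. Its answers are equivalent to the orthogonal projections of the matrices $M_t$ onto
$$\mathbb R^N\otimes E_{t-1}+E_t\otimes\mathbb R^N,$$
where the $E_t$ are the spans of the answered queries. If neither $i$ nor $i'$ is heavy, the projection of $e_ie_{i'}^T$ onto this space has squared Frobenius norm at most $2Q/(pN)$. The projection of $X$ therefore has Frobenius norm at most
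$$|Z|\,R^{-1/3}\sqrt{2Q/(pN)}=O(R^{-\eta/2}N^{-1/2})\le N^{-1/2}.$$

Orthonormalize the scalar measurements in the order in which they are made. The likelihood ratio of the halted run then has the form
$$Y=\exp\Big(\sum_jc_j\xi_j-\tfrac12\sum_jc_j^2\Big),\qquad \sum_jc_j^2\le1 .$$
Here $c_j$ is determined by the earlier measurements and, under $\Pr'$, $\xi_j$ is standard normal given those measurements. Since $\exp(2\sum c_j\xi_j-2\sum c_j^2)$ has mean one, we have $\mathbb E'Y^2\le e$. The Cauchy–Schwarz inequality, followed by averaging over $G$ and $\phi$, gives
$$\Pr(\mathcal B)\le\sqrt{e\,{\Pr}'(\mathcal A)}. \tag{9}$$

*Counting copies of the tree.* Under $\Pr'$, condition on the $W_t$ and on $\phi$ outside $U$. The run is then a function of the graph $G':=G\cup\phi(\Gamma[U])$. Given $\phi|_U$, this graph has the law of $G$ conditioned on containing $|U|-1$ specified edges. There are at least $(N/2)^{|U|}$ equally likely choices of $\phi|_U$. Therefore
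$${\Pr}'(\mathcal A)\le\frac{\mathbb E\,\mathcal C(G)}{(N/2)^{|U|}(D/N)^{|U|-1}}=\frac{2^{|U|}\,\mathbb E\,\mathcal C(G)}{ND^{|U|-1}}. \tag{10}$$
Here $\mathcal C(G)$ counts the layer-preserving embeddings of $\Gamma[U]$ into $G$ that satisfy $\mathcal A$, with the heavy vertices and the list taken from the run in which $G'=G$.

Since $\mathcal C(G)\le N^{|U|}$, graphs violating (a) contribute less than any fixed power of $1/R$. Assume (a). An embedding of $P$ extends to the tree in at most $(2D)^{|U|-|P|}$ ways, where $|P|$ counts vertices. For the second kind of event, $P$ has at most $R^2$ admissible images, so (10) is $O(R^2/N)$.

For the first kind, let $\Pi_t$ be the coordinate projection onto the vertices of $V_t$ that are heavy at time $k$. The nonnegative matrix $\Pi_tG_t+G_t\Pi_{t-1}$ dominates the adjacency matrix of the edges with a heavy end. By (a), its norm is at most $4D\sqrt p$. Multiplying these matrices or their transposes along $P$, and applying the product to $\mathbf 1$ on both sides, shows that $P$ has at most $N(4D\sqrt p)^\nu$ admissible images. So (10) is $O(p^{\nu/2})$.

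In both cases ${\Pr}'(\mathcal A)=O(R^{-10})$. Together with (9), this proves (8). □

We now join $J$ independent blocks, with variables $x^{(j)}$, functions $q_j$ and keys $b_j$. Let $\Omega$ be the product of their boxes. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Define
$$c_j:=\chi\Big(\frac{\|x^{(j)}\|^2}{40\kappa R^2}\Big),\qquad \gamma_0:=1,\qquad \gamma_j:=c_j\,\psi\big(x^{(j)}_{b_j}/R\big),$$
$$f(x):=11\cdot\mathbf 1^Tx-\sum_{j=1}^J\gamma_{j-1}\,c_j\,q_j(x^{(j)}). \tag{11}$$
Then $f(0)=0$. Say that $x$ *hits* block $j$ if $\|x^{(j)}\|^2\le80\kappa R^2$ and $x^{(j)}_{b_j}\ge R/4$. If $x$ does not hit block $j$, then $\gamma_j$ vanishes near $x$.

**Lemma 4.2** *Suppose that all blocks are typical. Then the following hold.*

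(i) *On the whole space, the Hessian of $f$ has norm $O(1)$ and Lipschitz constant $O(1/R)$.*

(ii) *On $\Omega$, $f(x)\ge6\|x\|_1-O(JR)$.*

(iii) *Every acceptable point hits block $J$.*

*Proof* (i) Term $j$ of the sum in (11) has the form $R^2\Phi_j(x^{(j-1)}/R,x^{(j)}/R)$, with the first argument absent for $j=1$. The function $\Phi_j$ is supported in a ball of radius $O(1)$. On that ball, each of its factors and their first three derivatives are $O(1)$ in operator norm, because $\|M_t\|\le4$ and $\|x_0\|=O(R)$. Terms with even $j$ involve disjoint variables, as do terms with odd $j$. This proves (i).

(ii) Consider one block at a feasible point. Let $y_i$ be the value at vertex $i$, including the fixed values in layer $0$. An edge $ii'$ between layers $t-1$ and $t$ contributes
$$y_iy_{i'}/a_{t-1}\le2\min\{y_i,y_{i'}\}$$
to $q$. For a vertex set $I$ with $|I|\le R^3$, apply (b) to the sets $\{i\in I:y_i>s\}$ and integrate over $s>0$. The total contribution $q_I$ of the edges of $G$ inside $I$ then satisfies
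$$q_I\le4\sum_{i\in I}y_i. \tag{12}$$

Suppose that $\|y\|_1\le R^3$, and take $I:=\{i:y_i>1\}$. The remaining edges of $G$ contribute at most $4DR^{-1/3}\|y\|_1\le\|y\|_1$. Planted edges contribute at most $26\kappa\sum_ta_t=O(R)$. By (c), the matrices $W_t$ contribute at most $R^{-3}$ in absolute value. Hence
$$-R^{-3}\le q\le5\|y\|_1+O(R). \tag{13}$$
If instead $\|y\|_1>R^3$, the cutoff gives $|c_jq_j|=O(R^2)\le\|y\|_1$. Since $\|x_0\|_1=O(R)$ and $0\le c_j,\gamma_j\le1$, summing over the blocks proves (ii).

(iii) Let $x$ be acceptable. By (ii), $\|x\|_1=O(JR)\le R^2$. Thus (13) holds in every block, and the $W_t$ contribute $o(1)$ to each partial derivative of $q_j$.

We first show that no cutoff is active. In block $j$, take $y$ and $I$ as above, and let $i\in I$ be a vertex that is not planted. By (6), $\partial_if(x)\le1$. We have $-O(1/R)\le\partial_ic_j\le0$, so by (13) the terms of $\partial_if$ containing $\partial_ic_j$ are at least $-o(1)$. Neighbors of $i$ outside $I$ contribute at most $4DR^{-1/3}=o(1)$ to $\partial_iq_j$. It follows from (11) that its neighbors in $I$ contribute at least $9$. All edges at $i$ belong to $G$.

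Multiply this bound by $y_i$ and sum over these vertices $i$. Let $m$ be the sum of their values. The planted vertices have total value at most $4\kappa R$, so (12) gives
$$9m\le2q_I\le8(m+4\kappa R).$$
Hence $\sum_{i\in I}y_i\le36\kappa R$. Values in $I$ are at most $R$, and the others are at most $1$. Therefore
$$\|x^{(j)}\|^2\le36\kappa R^2+\|x\|_1\le37\kappa R^2,$$
and $c_j=1$ near $x$ for every $j$.

Now suppose that $\gamma_{j-1}(x)=1$, and that the planted vertices in layer $t-1$ of block $j$ have values at least $a_{t-1}/2$. The latter holds for $t=1$. A planted vertex $i$ in layer $t$ has $26$ neighbors among them, so
$$\partial_if(x)\le11-13+o(1)<-1 .$$
If $i=b_j$ and $j<J$, this estimate includes the extra term $-\psi'q_{j+1}/R$, which is at most $o(1)$ by (13). By (6), the value at $i$ is at least $a_t-1\ge a_t/2$. Induction on $t$ gives $\gamma_j(x)=1$, and induction on $j$ gives $\gamma_J(x)=1$. □

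We can now show that the exponent $5/3$ is optimal.

**Theorem 4.2** *Fix $L,\rho,\Delta>0$ and $\eta\in(0,1/8]$. For every sufficiently small $\epsilon$, there is a compact box of dimension at most $\epsilon^{-22}$ with the following property. For every randomized algorithm making at most $\epsilon^{-5/3+4\eta}$ queries, there is an objective satisfying Assumption 2.1 on which it returns an $\epsilon$-solution with probability at most $\epsilon$.*

*Proof* Take $R:=1/\epsilon$ and apply the scaling (7) to (11). The dimension is $JTN\le R^{22}$. Choose $\alpha\ge1$ sufficiently large in terms of $L,\rho,\eta$. When all blocks are typical, Lemma 4.2 gives the required derivative bounds, and the gap is $O(\alpha\epsilon^2JR)=O(\alpha\epsilon^\eta)\le\Delta$.

Count the output as a last query. For small $\epsilon$ there are at most $JQ$ queries, and we impose this limit also when some block is not typical. Let $k_j$ be the index of the first query that hits block $j$, or $\infty$ if there is none, and put $k_0:=0$. We claim that
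$$\Pr\big(k_j\le\min\{k_{j-1}+Q,\,JQ\}\big)\le R^{-2}\qquad(1\le j\le J). \tag{14}$$

To prove this, fix all blocks other than $j$ and simulate the algorithm with $\gamma_j$ replaced by zero. The simulation agrees with the true run up to and including the choice of query $k_j$. For $j>1$, it needs no information about block $j$ until a query hits block $j-1$. From then on, or from the start if $j=1$, each answer can be computed with one round of the products in Lemma 4.1.

Stop the simulation when it has used $Q$ rounds and chosen its next query, or when the algorithm ends. For each query with $\|x^{(j)}\|^2\le80\kappa R^2$, list the coordinates of $x^{(j)}$ that are at least $R/4$. The list has at most $1280\kappa JQ\le R^2$ members. On the event in (14), it contains $b_j$. Lemma 4.1 therefore proves (14).

Outside an event of probability at most $JR^{-2}$, induction now gives $k_j>jQ$ for all $j\ge1$. In particular, the output does not hit block $J$. If all blocks are typical, Lemma 4.2(iii) shows that the output is then not acceptable.

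All blocks are typical with probability at least $1/2$. Conditional on this, the success probability is at most $2JR^{-2}\le\epsilon$. Some fixed choice of typical blocks therefore has the stated property. □

## 5 Conclusions

We have studied the cost of passing the maximum norm test (1) at a point no worse than the initial one, for objectives with Lipschitz gradient and Hessian and bounded initial gap. When the dimension is a sufficiently large fixed power of $1/\epsilon$, the optimal exponent is $5/3$ for randomized methods and $2$ for deterministic methods. The randomized exponent is attained by following an entrywise Hessian estimate through many changes of the active set between gradient evaluations.

Both lower bounds use the requirement $f(x)\le f(x^0)$, which every descent method meets. We have not shown that the exponent $4/3$ for quadratics is optimal, and we have not tested the method numerically. It also remains open whether the exponent $5/3$ can be attained with a fixed number of stored vectors.
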